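# Learning from Imputed Labels at the Ideal Rate: A Proof of the X-Learner Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects are often estimated in two stages: one model imputes the unobserved outcomes, and a supervised learning algorithm is then fit to the imputed effects. Künzel, Sekhon, Bickel and Yu conjectured that such an estimator, the X-learner, can attain the rate of the first stage plus the rate that the second stage has on ideal labels. Existing bounds of this kind need a stable second stage, an agnostic guarantee for it, or a complexity bound on its model family. We propose a procedure, based on repeated model compression, that relabels the training data for *any* regression algorithm. Up to constant factors in error and sample size, the algorithm then has the error it would have on correctly specified Gaussian data, plus the squared bias of the labels and a parametric term. This holds separately for every covariate distribution and every bounded target. The conjecture follows whenever the effects are bounded and their rate is attainable under Gaussian or similarly regular noise. Finally, we show that the conjecture is false if either condition is dropped.

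## 1 Introduction

Decisions in medicine and public policy depend on how the effect of a treatment varies across individuals. Each individual reveals only one outcome, so the effect is never available as a training label. A widely used remedy is the *X-learner* (Künzel et al., 2019). It fits a model to the control group, uses that model to impute an effect for each treated individual, and regresses the imputed effects on the covariates.

We would like two things from such a method: (i) it should exploit whatever structure makes the effect easy to learn, and (ii) imputation should cost no more than the error of the imputing model. Künzel et al. conjectured that both are possible. Suppose that the outcomes can be learned with rate exponent $a_\mu$, and that the effect could be learned with exponent $a_\tau$ if imputation were perfect. With $n_0$ control and $n_1$ treated individuals, their conjecture is that suitable base learners achieve squared error
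$$O(n_0^{-a_\mu}+n_1^{-a_\tau})$$
under conditions that they left unspecified. They proved two special cases, and described finding the general conditions as "mathematically very challenging."

The obstacle is that the hypothesis concerns only ideal labels. It tells us that some algorithm learns the effect quickly. It says nothing about how that algorithm responds to bias, and it provides no entropy bound in a metric known to the statistician.

We remove this obstacle using the idea of Kim and Bastani (2019). They let an *oracle model* label a dataset and hand it to a supervised learning algorithm $\mathcal A$, which compresses the oracle into an interpretable model. The result is about as accurate as if $\mathcal A$ had seen ideal data, apart from the error of the oracle. Their guarantee takes the oracle as given, and requires $\mathcal A$ to be an exact empirical risk minimizer. We show that the same compression step can also *construct* the oracle, for an arbitrary $\mathcal A$.

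The main question is which candidate oracles to consider. We start from the zero model and compress it a random number of times, adding fresh label noise in each round. The law of the result serves as a prior. Intuitively, labels from a model at distance $d$ from the target pass for $n$ ideal labels with probability $e^{-O(nd^2)}$. Thus, the prior puts at least $e^{-O(nd^2)}$ times as much mass near the target as it puts at distance $d$. A constant multiple of $n$ real labels overcomes this factor at all scales at once.

We prove that our final model, which is an output of $\mathcal A$, has error at most a constant times the sum of (i) the error of $\mathcal A$ on $n$ ideal labels, (ii) the squared bias of the real labels, and (iii) $1/n$. The procedure uses $O(n)$ examples, whose noise needs only a bounded variance. We deduce the conjecture under two conditions, neither of which restricts the smoothness of the effect or the covariate distribution. Finally, we give counterexamples showing that neither condition can be dropped. Our results are statistical: the procedure takes exponential time, and we show that exponentially many calls are unavoidable when $\mathcal A$ is a blackbox.

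**Related work.** Künzel et al. (2019) prove their conjecture for linear effects, and for Lipschitz outcomes with no further structure on the effect. Later two-stage analyses cover kernel regression (Nie and Wager, 2021), stable estimators such as linear smoothers (Kennedy, 2023), and learners that already have an excess risk guarantee on the imputed problem (Foster and Syrgkanis, 2023). We need no such property, although we lose constant factors that some of these results retain. Sharper rates are known for Hölder classes (Gao and Han, 2020; Kennedy et al., 2024), and we do not claim that the conjectured rate is always minimax.

Robustness to misspecification is classical when entropy is controlled, either in a known metric (Birgé, 2006) or uniformly over empirical metrics (Rakhlin et al., 2017). The closest blackbox reduction is that of Hopkins et al. (2022), which runs a learner on all labelings of $n$ points. Selecting from the resulting list to squared error $n^{-a}$ takes about $n^{1+a}$ examples by the usual bounds, so the exponent is lost. To our knowledge, ours is the first reduction for regression that preserves the risk of an arbitrary learner on each instance.

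We borrow several tools: robust pairwise comparisons (Audibert and Catoni, 2011; Catoni, 2012), their combination with a prior (Baraud and Birgé, 2020), localization at the mean posterior (Catoni, 2007), and symmetric treatment of the test point (Haussler et al., 1994). Repeated compression has been studied as iterated learning (Griffiths and Kalish, 2007) and as self-distillation (Furlanello et al., 2018). The new step is to use its law as a prior (Lemma 4.1).

## 2 Preliminaries

An individual has covariates $X\sim p$, a treatment $T\in\{0,1\}$, and potential outcomes $Y_0,Y_1$, of which we observe $Y_T$. Let
$$\mu_t(x)=\mathbb E[Y_t\mid X=x],\qquad \tau=\mu_1-\mu_0,\qquad e(x)=\mathbb P(T=1\mid X=x).$$
Let $p^t$ be the law of $X$ given $T=t$, and write $\|h\|_p^2=\mathbb E_p[h(X)^2]$. The error of an estimate $\hat\tau$ is $\epsilon_{\rm PEHE}(\hat\tau)=\|\hat\tau-\tau\|_p^2$. As in Künzel et al. (2019), we condition on the group sizes $n_0,n_1$, so the groups are independent i.i.d. samples. All functions and algorithms are measurable, and algorithms may be randomized.

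**Definition 2.1.** A family of laws of pairs $(X,Y)$ has *rate* $a\in(0,1]$ if, for every $k\ge1$, some estimator learns $\mathbb E[Y\mid X]$ from $k$ examples with expected squared $L^2$ error $O(k^{-a})$, uniformly over the family. A family of laws of $(X,T,Y_0,Y_1)$ belongs to $S(a_\mu,a_\tau)$ if $(Y_0,Y_1)$ is independent of $T$ given $X$, and:

- for each $t$, the laws of $(X,Y_t)$ given $T=t$ have rate $a_\mu$;
- the laws of $(X,Y_1-\mu_0(X))$ given $T=1$ have rate $a_\tau$, as do those of $(X,\mu_1(X)-Y_0)$ given $T=0$.

The X-learner first fits $\hat\mu_t$ on group $t$. It then obtains $\hat\tau_1$ by regressing $Y_1-\hat\mu_0(X)$ on $X$ in the treated group, and $\hat\tau_0$ by regressing $\hat\mu_1(X)-Y_0$ on $X$ in the control group. Any regression algorithms may serve as its base learners.

**Conjecture 2.2** (Künzel et al., 2019, Conjecture 1 of the arXiv version). *Under some conditions on a family in $S(a_\mu,a_\tau)$, there are base learners for which*
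$$\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau_t)=O\big(n_{1-t}^{-a_\mu}+n_t^{-a_\tau}\big),\qquad t\in\{0,1\}.\tag{1}$$

Next, we specify what we mean by ideal labels.

**Definition 2.3.** A *regular noise model* is a family of distributions $(Q_u)_{u\in[-1,1]}$ such that, for some $\kappa>0$ and all $u,v$,
$$\mathrm{KL}(Q_u\|Q_v)\le\kappa(u-v)^2.$$

For example, $Q_u=\mathcal N(u,s^2)$ is regular with $\kappa=1/(2s^2)$. Additive Laplace, logistic and Student noise are also regular.

**Definition 2.4.** Let $\mathcal A$ map $n$ examples to a model in a family $\mathcal M$ of $[-1,1]$-valued functions. Its *ideal risk* at a $[-1,1]$-valued function $f$ is
$$R_n(p,f)=\mathbb E\,\big\|\mathcal A\big((X_i,Z_i)_{i\le n}\big)-f\big\|_p^2,$$
where the examples are i.i.d. with $X_i\sim p$ and $Z_i\sim Q_{f(X_i)}$.

Clipping to $[-1,1]$ can only reduce this risk, so any learner can be put in this form.

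## 3 Learning Models from Imputed Labels

Our algorithm is given (i) a learner $\mathcal A$, (ii) a regular noise model $Q$, and (iii) i.i.d. examples $(X_i,Y_i)$, together with a bound $\sigma^2$ on $\operatorname{Var}(Y\mid X)$. Set
$$\beta=\frac1{8(1+\sigma^2)},\qquad N=\lceil16\kappa/\beta\rceil\, n.$$
The algorithm uses $4N$ examples. It first builds an oracle $f^*$, and then compresses $f^*$ into $\mathcal M$.

**Compression step.** Fix a *pool* of covariates $x_1,\dots,x_{2N}$. We represent a model by its values on the pool. Let $V$ be the finite set of vectors in $[-1,1]^{2N}$ whose coordinates are multiples of $1/N$, and write $|u|^2=\frac1{2N}\sum_iu_i^2$. For $u\in[-1,1]^{2N}$, let $K(u,\cdot)$ be the law of the following $v\in V$:

1. Draw $2n$ distinct indices uniformly at random, and split them into ordered lists $I,J$ of length $n$.
2. Label each drawn $x_i$ independently with $Z_i\sim Q_{u_i}$. Run $\mathcal A$ on each list to obtain $h_I$ and $h_J$.
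3. Set $v_i=h_J(x_i)$ for $i\in I$ and $v_i=h_I(x_i)$ for $i\notin I$, rounded to the nearest multiple of $1/N$.

Using two lists ensures that no model is evaluated on its own training examples. Our prior is the result of compressing the zero vector a geometric number of times:
$$\pi=\sum_{j\ge0}2^{-j-1}K^j(0,\cdot).\tag{2}$$

**Oracle model.** To predict at $x$, we use the pool $(X_1,\dots,X_{2N-1},x)$ and the labels with indices in $L=\{1,\dots,N\}$. Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$. We compare two vectors by
$$\Gamma(v,w)=\sum_{i\in L}\psi\big(\beta[(Y_i-v_i)^2-(Y_i-w_i)^2]\big).$$
Let $\rho$ minimize
$$F(\rho)=\mathrm{KL}(\rho\|\pi)+\log\mathbb E_{w\sim\pi}\exp\big(\mathbb E_{v\sim\rho}\Gamma(v,w)\big)\tag{3}$$
over distributions on the support of $\pi$. The minimizer exists and is unique, since $F$ is continuous and strictly convex. We set $f^*(x)=\mathbb E_{v\sim\rho}[v_{2N}]$.

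> **Algorithm 1** Learning from imputed labels.
>
> 1. Define the oracle $f^*$ by (2) and (3).
> 2. Draw $Z_i\sim Q_{f^*(X_i)}$ independently for $2N<i\le2N+n$. Run $\mathcal A$ on these pairs $(X_i,Z_i)$ to obtain $h$.
> 3. Return $\hat f=h$ with probability $\exp\big(-\frac14\sum_{3N<i\le4N}(h(X_i)-f^*(X_i))^2\big)$. Otherwise, go back to step 2.

The acceptance probability is at least $e^{-N}$, so the algorithm halts almost surely. Note that $\mathcal A$ only ever sees labels generated from models.

## 4 Theoretical Guarantees

We analyze the prior, the oracle and the final model in turn. Throughout this section, $X\sim p$, $g(x)=\mathbb E[Y\mid X=x]$, and $\operatorname{Var}(Y\mid X)\le\sigma^2$. The function $g$ may be unbounded. The target $f$ is any $[-1,1]$-valued function. The algorithm knows neither $p$ nor $f$.

**Prior bound.** Our first lemma takes the place of an entropy condition.

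**Lemma 4.1.** *Fix a pool and $u\in[-1,1]^{2N}$, and let $\nu=K(u,\cdot)$. For every distribution $\lambda$ on $V$,*
$$\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\lambda\|\pi)+2\kappa n\,\mathbb E_{v\sim\lambda}|v-u|^2+\log2.$$

The proof is in Appendix A.1. Both divergences may be large, but we will only need their difference.

**Oracle error bound.** Taking $\lambda$ to be the mean of $\rho$ leads to the following.

**Lemma 4.2.** *The oracle satisfies*
$$\mathbb E\|f^*-f\|_p^2\le48R_n(p,f)+56\|f-g\|_p^2+\frac{24}{\beta N}.$$

The proof is in Appendix A.2.

**Compressed model bound.** Returning to $\mathcal M$ costs only a constant factor.

**Lemma 4.3.** *Conditionally on $f^*$,*
$$\mathbb E\|\hat f-f\|_p^2\le8R_n(p,f)+12\|f^*-f\|_p^2.$$

The proof is in Appendix A.3. Combining the last two lemmas gives our main bound.

**Theorem 4.4.** *For every learner $\mathcal A$, every $p$, and every $[-1,1]$-valued $f$, Algorithm 1 returns $\hat f\in\mathcal M$ with*
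$$\mathbb E\|\hat f-f\|_p^2\le584R_n(p,f)+672\|f-g\|_p^2+\frac{288}{\beta N}.$$

**Discussion.** The first term is the risk of $\mathcal A$ at the actual pair $(p,f)$, with no supremum over a class. Therefore, if $\mathcal A$ adapts to sparsity, to smoothness or to an unknown manifold under Gaussian noise, then $\hat f$ adapts in the same way when the labels are biased, heteroscedastic and heavy-tailed. No logarithmic factor is lost. Compared with the bound of Kim and Bastani (2019), the theorem has no Rademacher term and does not require $\mathcal A$ to minimize anything. As in their framework, the output is interpretable whenever the models in $\mathcal M$ are.

## 5 The X-Learner

We now use Algorithm 1 as a second-stage learner. Our first assumption is standard. All constants in the assumptions are uniform over the family.

**Assumption 5.1.** $(Y_0,Y_1)$ is independent of $T$ given $X$, $c\le e(x)\le1-c$ for some $c>0$, and $\operatorname{Var}(Y_t\mid X)\le\sigma^2$.

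Our second assumption supplies the conditions that Conjecture 2.2 leaves open.

**Assumption 5.2.**

- (a) The effects are bounded. After rescaling, $|\tau|\le1$.
- (b) For each $t$, there is a regular noise model $Q$ such that the laws of $(X,Z)$, with $X\sim p^t$ and $Z\sim Q_{\tau(X)}$, have rate $a_\tau$.

Part (b) already follows from membership in $S(a_\mu,a_\tau)$ in the usual settings. One is that the errors $Y_t-\mu_t(X)$ are independent of $X$ with a fixed regular law. Another is that the family allows each $(p,e,\mu_0,\mu_1)$ to be paired with Gaussian errors of a fixed variance, as happens when it restricts the errors only by moment bounds. The actual errors need not be regular, so binary outcomes are allowed.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2(a), use any first-stage learners, and use Algorithm 1 with any $\mathcal A$ in the second stage. If $n_t\ge4N$, then*
$$\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau_t)\le C\Big(R_n(p^t,\tau)+\mathbb E\|\hat\mu_{1-t}-\mu_{1-t}\|_{p^{1-t}}^2+\frac1N\Big),$$
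*where $C$ depends only on $c$ and $\sigma$. In particular, (1) holds for every family in $S(a_\mu,a_\tau)$ that satisfies Assumptions 5.1 and 5.2.*

The proof is in Appendix A.4. The same argument applies to the doubly robust labels studied by Kennedy (2023), with no stability condition on $\mathcal A$.

**Corollary 5.4.** *Suppose Assumptions 5.1 and 5.2(a) hold. Let $\hat e,\hat\mu_0,\hat\mu_1$ be fit on independent data, with $c\le\hat e\le1-c$ and $|\hat\mu_t-\mu_t|\le B$. Run Algorithm 1, with variance bound $(\sigma^2+B^2)/c^2$, on $4N$ i.i.d. individuals labeled by*
$$\hat\mu_1(X)-\hat\mu_0(X)+\frac{T-\hat e(X)}{\hat e(X)(1-\hat e(X))}\big(Y_T-\hat\mu_T(X)\big).$$
*Then, for $C$ depending only on $c,\sigma,B$,*
$$\mathbb E\,\epsilon_{\rm PEHE}(\hat f)\le C\Big(R_n(p,\tau)+\sum_t\mathbb E\|(\hat e-e)(\hat\mu_t-\mu_t)\|_p^2+\frac1N\Big).$$

The proof is in Appendix A.5.

## 6 Counterexamples

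Neither part of Assumption 5.2 can be dropped, even in a randomized trial. The lower bounds apply to all estimators, including those that are not X-learners.

**Irregular noise.** With discrete noise, ideal labels can carry information in their low-order digits, which the slightest imputation error destroys.

**Theorem 6.1.** *For each $a\in(0,1)$, there is a family in $S(a,1)$ with $e\equiv1/2$, $|\tau|\le1$ and errors uniform on $\{-1,1\}$, on which every estimator has worst-case expected error $\Omega(n_1^{-a})$, however large $n_0$ is.*

The proof is in Appendix A.6.

**Unbounded effects.** An unbounded effect can make a small ambiguity in the data very costly.

**Theorem 6.2.** *There is a family in $S(1/9,1/8)$ with $e\equiv1/2$ and standard Gaussian errors, on which every estimator has worst-case expected error at least $n_1^{-1/9}/8$ when $n_0=n_1^2$.*

Here, (1) would give $O(n_1^{-1/8})$. The proof is in Appendix A.7.

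**Number of calls.** Finally, no blackbox procedure can match Theorem 4.4 with a subexponential number of calls.

**Theorem 6.3.** *Let $Q_u=\mathcal N(u,1)$. Suppose a procedure reads any fixed number of examples, and accesses $\mathcal A$ only through at most $e^{0.045n}/10$ calls. Then there are a learner $\mathcal A$ and a law with $|g|\le1$ and $\operatorname{Var}(Y\mid X)\le25$ such that $R_n(p,g)\le2e^{-n/100}$, but the procedure estimates $g$ with expected squared error at least $1/4$.*

The proof is in Appendix A.8.

## 7 Conclusion

Repeated model compression lets any regression algorithm keep its ideal rate on imputed labels. This proves the X-learner conjecture under two conditions, neither of which can be dropped. It remains open which natural learners admit an efficient version of the procedure.

## A Proofs

We use three standard facts.

- **Variational formula.** For bounded $\phi$, we have $\mathbb E_\rho\phi\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^\phi$, with equality when $\rho\propto e^\phi\pi$.
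- **Maclaurin's inequality.** For nonnegative numbers $c_i$, the average of $\prod_{i\in L}c_i$ over all subsets $L$ of size $N$ is at most the $N$th power of the mean of the $c_i$.
- **Two-point bound.** Suppose that two targets have squared $L^2$ distance $d^2$ on some region, and that the corresponding laws of the data have total variation distance $\mathrm{TV}$. Then the average of the two risks of any estimator on that region is at least $d^2(1-\mathrm{TV})/4$.

### A.1 Proof of Lemma 4.1

The laws $K(u,\cdot)$ and $K(v,\cdot)$ arise by applying the same randomized map to the indices and labels. Each of the $2n$ indices is uniform. Hence, data processing and regularity give
$$\mathrm{KL}(\nu\|K(v,\cdot))\le2\kappa n|u-v|^2.$$
By (2), $\pi\ge\frac12\pi K$ pointwise, so
$$\mathrm{KL}(\nu\|\pi)\le\log2+\mathrm{KL}(\nu\|\pi K).$$
Now, $\nu$ and $\pi K$ are the second marginals of the joint laws $\lambda(v)\nu(w)$ and $\pi(v)K(v,w)$. Data processing and the chain rule give
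$$\mathrm{KL}(\nu\|\pi K)\le\mathrm{KL}(\lambda\|\pi)+\mathbb E_{v\sim\lambda}\mathrm{KL}(\nu\|K(v,\cdot)).$$
The three inequalities together prove the lemma. ∎

### A.2 Proof of Lemma 4.2

**Step 1: reduction to the pool.** The oracle does not use the example $(X_{2N},Y_{2N})$, so we take $X_{2N}$ as the test point. We write $f,g$ also for the vectors of their values on the pool.

Permuting the pool, together with its labels and $L$, permutes $K$, $\pi$ and $\rho$ in the same way. In particular, the $N$ unlabeled indices have the same expected error. By Jensen's inequality,
$$\mathbb E\|f^*-f\|_p^2\le\mathbb E\,\mathbb E_{v\sim\rho}(v_{2N}-f_{2N})^2\le2\,\mathbb E\,\mathbb E_{v\sim\rho}|v-f|^2.\tag{4}$$
By the same symmetry, the last expectation is unchanged if $L$ is a uniformly random subset of size $N$. We make this replacement and condition on the pool until Step 5. Thus, $\mathbb E$ now averages over $L$ and the labels.

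Let $\bar\rho=\mathbb E\rho$ and $\nu=K(f,\cdot)$. Both are determined by the pool. Define
$$W=\mathbb E_{v\sim\bar\rho}|v-f|^2,\qquad r=\mathbb E_{w\sim\nu}|w-f|^2,\qquad b=|f-g|^2,$$
$$G=\mathbb E\big[\mathbb E_{v\sim\rho,\,w\sim\nu}\Gamma(v,w)+\mathrm{KL}(\rho\|\bar\rho)\big].$$

**Step 2: an upper bound on $G$.** For distributions $\rho',\nu'$ on the support of $\pi$, let
$$\Phi(\rho',\nu')=\mathbb E_{v\sim\rho',\,w\sim\nu'}\Gamma(v,w)+\mathrm{KL}(\rho'\|\pi)-\mathrm{KL}(\nu'\|\pi).$$
This function is continuous, convex in $\rho'$ and concave in $\nu'$. The variational formula gives $F(\rho')=\max_{\nu'}\Phi(\rho',\nu')$. Since $\psi$ is odd, $\Gamma$ is antisymmetric, and so $\Phi(\nu',\nu')=0$. By the minimax theorem,
$$F(\rho)=\max_{\nu'}\min_{\rho'}\Phi(\rho',\nu')\le0.$$
Lemma 4.1 with $\lambda=\pi$ shows that $\nu$ is supported within the support of $\pi$. Therefore, $\Phi(\rho,\nu)\le0$. Take expectations, and use the identity
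$$\mathbb E\,\mathrm{KL}(\rho\|\pi)=\mathbb E\,\mathrm{KL}(\rho\|\bar\rho)+\mathrm{KL}(\bar\rho\|\pi).$$
Together with Lemma 4.1 for $\lambda=\bar\rho$, this yields
$$G\le\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\bar\rho\|\pi)\le2\kappa nW+\log2.\tag{5}$$

**Step 3: an exponential moment.** Fix $v,w\in V$, and set
$$\Delta_i=(Y_i-v_i)^2-(Y_i-w_i)^2,\qquad A_i=(v_i-g_i)^2,\qquad B_i=(w_i-g_i)^2.$$
Then $\mathbb E\Delta_i=A_i-B_i$. Both $(v_i-w_i)^2$ and $(v_i+w_i-2g_i)^2$ are at most $2(A_i+B_i)$, and also $(v_i-w_i)^2\le4$. Hence,
$$\mathbb E\Delta_i^2\le(v_i-w_i)^2\big[(v_i+w_i-2g_i)^2+4\sigma^2\big]\le8(1+\sigma^2)(A_i+B_i)=\frac{A_i+B_i}{\beta}.$$
We have $e^{-\psi(z)}\le1-z+z^2/2$ for all $z$, because $(1+z+z^2/2)(1-z+z^2/2)\ge1$. It follows that
$$c_i:=\mathbb E\,e^{-\psi(\beta\Delta_i)}\le1-\frac\beta2A_i+\frac{3\beta}2B_i.$$
The labels are independent given the pool. By Maclaurin's inequality and $1+z\le e^z$,
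$$\mathbb E\,e^{-\Gamma(v,w)}=\mathbb E\prod_{i\in L}c_i\le\exp\Big(-\frac{\beta N}2|v-g|^2+\frac{3\beta N}2|w-g|^2\Big).\tag{6}$$

**Step 4: a lower bound on $G$.** Fix $w$, and let
$$\phi(v)=-\Gamma(v,w)+\frac{\beta N}2|v-g|^2-\frac{3\beta N}2|w-g|^2.$$
Since $\bar\rho$ is not random, Jensen's inequality and (6) give $\mathbb E\log\mathbb E_{\bar\rho}e^\phi\le0$. The variational formula then gives $\mathbb E\,\mathbb E_\rho\phi\le\mathbb E\,\mathrm{KL}(\rho\|\bar\rho)$. Averaging over $w\sim\nu$, we obtain
$$
\begin{aligned}
G&\ge\frac{\beta N}2\mathbb E_{\bar\rho}|v-g|^2-\frac{3\beta N}2\mathbb E_\nu|w-g|^2\\
&\ge\frac{\beta N}2\Big(\frac W2-b\Big)-3\beta N(r+b).
\end{aligned}\tag{7}
$$

**Step 5: conclusion.** Our choice of $N$ ensures $2\kappa n\le\beta N/8$. Thus, (5) and (7) imply
$$W\le24r+28b+\frac{8\log2}{\beta N}.$$
We now average over the pool. Clearly, $\mathbb Eb=\|f-g\|_p^2$. Under $\nu$, each coordinate is predicted by $\mathcal A$ from $n$ ideal examples at other indices. Its expected squared error before rounding is therefore $R_n(p,f)$. Rounding moves it by at most $1/(2N)$, which adds at most $2/N$ to its squared error. So $\mathbb Er\le R_n(p,f)+2/N$.

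Substituting into (4) proves the lemma, since $96\beta+16\log2\le24$. ∎

### A.3 Proof of Lemma 4.3

Condition on $f^*$, which is independent of the covariates used in steps 2 and 3. Write $d^2=\|f^*-f\|_p^2$ and $R=R_n(p,f)$.

Given the covariates of step 2, let $\pi'$ be the joint law of that step's labels and the internal randomness of $\mathcal A$. Let $\nu'$ be the same law with $f$ in place of $f^*$. By regularity, $\mathbb E\,\mathrm{KL}(\nu'\|\pi')\le\kappa nd^2$. Let
$$H(h)=\frac14\sum_{3N<i\le4N}(h(X_i)-f^*(X_i))^2.$$
Rejection sampling produces the law $\rho'\propto e^{-H}\pi'$. By the variational formula,
$$\mathbb E_{\rho'}H+\mathrm{KL}(\rho'\|\pi')\le\mathbb E_{\nu'}H+\mathrm{KL}(\nu'\|\pi').$$

For $z\in[0,1]$, we have $e^{-z}\le1-z/2$. Thus, for each fixed $h$,
$$\mathbb E\exp\Big(\frac N8\|h-f^*\|_p^2-H(h)\Big)\le1.$$
Neither $\pi'$ nor $\nu'$ depends on the covariates of step 3. Applying the variational formula and Jensen's inequality as before,
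$$
\begin{aligned}
\frac N8\mathbb E\|\hat f-f^*\|_p^2&\le\mathbb E\big[\mathbb E_{\rho'}H+\mathrm{KL}(\rho'\|\pi')\big]\\
&\le\frac N4(2R+2d^2)+\kappa nd^2.
\end{aligned}
$$
Since $8\kappa n\le N$, we get $\mathbb E\|\hat f-f^*\|_p^2\le4R+5d^2$. The lemma follows from $\|\hat f-f\|_p^2\le2\|\hat f-f^*\|_p^2+2d^2$. ∎

### A.4 Proof of Theorem 5.3

By symmetry, take $t=1$. Condition on $\hat\mu_0$, which is independent of the treated group. The pairs $(X,Y_1-\hat\mu_0(X))$ in that group are i.i.d., with covariate law $p^1$ and conditional variance at most $\sigma^2$. Their regression function is
$$g=\tau+\mu_0-\hat\mu_0.$$
Apply Theorem 4.4 with $f=\tau$, and average over $\hat\mu_0$. The density of each $p^t$ with respect to $p$ lies in $[c,1/c]$, so the norms under $p$, $p^0$ and $p^1$ are equivalent. This gives the first claim.

For the second claim, choose a first-stage learner with rate $a_\mu$. Let $k=4\lceil16\kappa/\beta\rceil$ and $n=\lfloor n_1/k\rfloor$. If $n=0$, output zero, which has error at most $1\le k/n_1$. Otherwise, $N\ge n\ge n_1/(2k)$. Let $\mathcal A$ be the clipped estimator for $n$ examples given by Assumption 5.2(b). The first claim bounds the error by
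$$O(n_1^{-a_\tau}+n_0^{-a_\mu}+n_1^{-1}),$$
and (1) follows because $a_\tau\le1$. ∎

### A.5 Proof of Corollary 5.4

Condition on the first-stage estimates. The multiplier of $Y_T-\hat\mu_T(X)$ is at most $1/c$ in absolute value, so the stated variance bound holds. Taking the conditional mean $g$ of the label gives
$$g-\tau=(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big).$$
Now apply Theorem 4.4 with $f=\tau$. ∎

### A.6 Proof of Theorem 6.1

**Construction.** The family is a union of subfamilies, one for each pair $(n_0,n_1)$. Each has $X$ uniform on its own unit interval. These intervals are disjoint, so one covariate identifies the subfamily.

Split the interval into $M=2n_1$ equal *blocks*. Refine these into $D\ge16(n_0+n_1)^2$ equal *cells*. Set
$$\alpha=\frac{M^{-a/2}}4,\qquad\gamma=\frac{D^{-a/2}}4,\qquad\eta=\frac{\gamma}{16n_12^M}.$$
For $\omega\in\{0,1\}^M$, let $\#\omega<2^M$ be the integer with binary digits $\omega$. For each $\omega$ and each $u\in[0,\gamma]^D$, the subfamily contains the law with
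$$\mu_0(x)=u_{\mathrm{cell}(x)},\qquad\tau(x)=\alpha\,\omega_{\mathrm{block}(x)}+\eta\,\#\omega.$$
The errors are independent random signs.

**Rates.** The functions $\mu_0,\mu_1,\tau$ take values in $[0,1)$, and the errors are integers. Thus, each label reveals the exact value of its regression function. Since $\eta\,\#\omega<\alpha$, one value of $\tau$, taken modulo $\alpha$, reveals $\omega$. So both effect problems have rate $1$.

To estimate $\mu_t$ from $k$ examples, copy a value from the same cell if there is one. Otherwise, copy a value from the same block, and output zero if that also fails. The risk is at most
$$\gamma^2e^{-k/D}+9\alpha^2e^{-k/M}\le k^{-a},$$
using $e^{-z}\le z^{-a}$. Hence, the family is in $S(a,1)$.

**Lower bound.** Take the subfamily for $(n_0,n_1)$, and draw $u$ uniformly. Let $\omega,\omega'$ differ only at block $j$. With probability at least $1-1/32-1/2$, no two individuals share a cell and no treated individual lies in block $j$.

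Given such covariates, the outcomes are independent. The control outcomes have the same law under $\omega$ and $\omega'$. Each treated outcome contains an independent uniform variable on $[0,\gamma]$, and is shifted by at most $\gamma/(16n_1)$. Therefore,
$$\mathrm{TV}\le\frac1{32}+\frac12+\frac1{16}<\frac34.$$
On block $j$, the two effects have squared distance at least $\alpha^2/(4M)$. Apply the two-point bound, average over $\omega$, and sum over the $M$ blocks. The worst-case risk is at least $\alpha^2/64=\Omega(n_1^{-a})$. ∎

### A.7 Proof of Theorem 6.2

**Construction.** We use one subfamily for each integer $m\ge1$, again on disjoint unit intervals. Split the interval into a region $U$ of length $1/2$, a region $S$ of length $1/(8m)$, and a remainder $H$. Divide $U$ into $D=8m^3$ equal cells. Set
$$\delta=D^{-1/14},\qquad\gamma=\frac1{2\sqrt m},\qquad\varphi=\gamma\mathbf 1_H+\sqrt8\,m^{4/9}\mathbf 1_S.$$
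Then $m^{-1/9}\le\|\varphi\|_p^2\le2m^{-1/9}$. Let $\theta\in\{0,1\}$, and let $s$ be any function that is a constant sign on each cell and zero outside $U$. Define
$$\mu_0=\delta s,\qquad\mu_1=(1-2\theta)\delta s+\theta\varphi,\qquad\tau=-2\theta\delta s+\theta\varphi.$$
The errors are independent standard Gaussians.

**Rates.** Consider $k$ examples. On $U$, all three functions are constant on cells and bounded by $2\delta$. Using either zero or the cell averages, their risk there is
$$O(\min\{\delta^2,D/k\})=O\big((\delta^2)^{7/8}(D/k)^{1/8}\big)=O(k^{-1/8}).$$
Outside $U$, $\mu_0$ vanishes. We estimate the other two functions there by $\hat\theta\varphi$, with risk at most $2m^{-1/9}\,\mathbb P(\hat\theta\ne\theta)$.

For $\mu_1$, the statistic $Y_1\mathbf 1_H(X)$ has mean $\theta\gamma\,p(H)$ and variance $O(1)$. By Chebyshev's inequality, thresholding its average errs with probability
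$$O(\min\{1,m/k\})=O\big((m/k)^{1/9}\big).$$
The risk is therefore $O(k^{-1/9})$.

For $\tau$, let $Z=\tau(X)+\mathcal N(0,1)$ be the label. The statistic $(Z^2-1)\mathbf 1_U(X)$ has mean $2\theta\delta^2$ and variance $O(1)$. Thresholding its average errs with probability
$$O\big((k\delta^4)^{-1/8}\big)=O(m^{3/28}k^{-1/8}).$$
Since $3/28<1/9$, the risk is $O(k^{-1/8})$. Hence, the family is in $S(1/9,1/8)$.

**Lower bound.** Take $n_1=m$ and $n_0=m^2$, and draw the signs of $s$ uniformly. With probability at least $1-1/8-1/32$, no treated individual lies in $S$, and none shares a cell with a control individual.

Given such covariates, the outcomes in $U$ have the same law for both values of $\theta$. Indeed, flipping the signs of the cells that contain treated individuals preserves the law of $s$. The remaining outcomes are independent of these. They differ only by a shift of $\gamma$ in at most $m$ Gaussian coordinates, which contributes at most $\gamma\sqrt m/2=1/4$ to the total variation distance, by Pinsker's inequality.

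Thus, $\mathrm{TV}\le1/2$. Outside $U$, the two effects differ by $\varphi$. The two-point bound gives risk at least $m^{-1/9}/8$. ∎

### A.8 Proof of Theorem 6.3

Let $p$ be uniform on $\{1,\dots,D\}$, and draw $g\in\{-1,1\}^D$ uniformly. Let $Y=5g(X)$ with probability $0.6$, and $Y=-5g(X)$ otherwise. Then $\mathbb E[Y\mid X]=g(X)$ and $\operatorname{Var}(Y\mid X)\le25$.

The learner $\mathcal A$ returns $g$ if its $n$ covariates are distinct and at least $3n/4$ of its labels have the sign of $g$. Otherwise, it returns zero. An ideal label has the correct sign with probability greater than $0.84$. By Hoeffding's inequality,
$$R_n(p,g)\le e^{-n/100}+n^2/D.$$
Choose $D$ so that $n^2/D\le e^{-n/100}$, and so that the covariates read by the procedure are distinct with probability at least $7/8$.

Condition on a sample with distinct covariates and on the randomness of the procedure. The values $g(x)$ are then independent, and each takes either sign with probability at most $0.6$. Consider the run in which every call is answered by zero. Its calls and its output $h$ are now fixed.

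By Hoeffding's inequality, each of these calls would actually return $g$ with probability at most $e^{-2n(0.15)^2}=e^{-0.045n}$. So the true run differs from this one with probability at most $1/10$.

The fraction of points with $h(x)g(x)\le0$ lies in $[0,1]$, has expectation at least $0.4$, and is a lower bound on $\|h-g\|_p^2$. The risk averaged over $g$ is therefore at least
$$\frac78(0.4-0.1)>\frac14,$$
and so some $g$ has at least this risk. ∎
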